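# Density Ratio Estimation with Adaptive Doubly Strong Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct two density ratio estimation (DRE) methods that choose their own weight function when both datasets are heavily contaminated. Existing guarantees of doubly strong robustness need a prescribed weight that is already small on the outliers. The first method, Adaptive DRE, satisfies a finite-sample oracle inequality over weights. For features in general position, its asymptotic error is controlled by the best measurable weight that retains a majority of the data. In particular, it is $\sqrt n$-consistent whenever an unknown open set contains no outliers and more than half of the pooled mass. We prove that one half cannot be lowered, and we determine the minimax cost of not knowing the weight up to absolute constants. The second method, Selected DRE, uses only convex fits and pairwise comparisons.

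## 1. Introduction

Density ratio estimation compares a reference distribution with a target distribution by fitting their ratio, so that neither density has to be modeled (Sugiyama et al., 2012). It underlies methods for covariate shift (Shimodaira, 2000) and change detection (Liu et al., 2013).

Outliers can distort the fitted ratio severely. Trimmed DRE (Liu et al., 2017) protects against outliers with large ratio values in the reference dataset. Nagumo & Fujisawa (2024) allowed heavy contamination of both datasets. Their main theorem states that Weighted DRE has latent bias $O(\varepsilon_r\nu)$, where $\varepsilon_r$ depends on the contamination ratios and $\nu$ measures a prescribed weight function on the outliers. They called this property doubly strong robustness, and later gave a non-asymptotic analysis (Nagumo & Fujisawa, 2025).

These guarantees leave the user to locate the outliers. A weight that decays at infinity does little against a cluster of faulty measurements near the center of the data. Even for remote outliers, a fixed positive weight generally leaves a bias that no sample size removes.

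We show that the weight can be learned from the contaminated data. Adaptive DRE has an error bound of the form

$$
\min_{\text{weights }v}\big\{\text{outlier mass retained by }v+\text{complexity of }v\big\}+\text{sampling error}.
$$

For a correctly specified ratio model, this contains the bound $O(\varepsilon_r\nu)$ as a special case. It also gives zero asymptotic bias in situations where $\nu$ is of order one. No moment or smoothness condition is needed. Lower bounds show that each term is necessary, and that the required amount of retained data is sharp. Selected DRE is a tractable version for finitely many weights.

Section 2 fixes the model. Section 3 presents the two methods, their robustness and the lower bounds, and then discusses earlier work. Section 4 works out an example. The appendices contain the proofs.

## 2. Density Ratio Estimation

We write $R[f]=\int f\,dR$. Norms are Euclidean, and $C$ denotes a positive absolute constant that may change between occurrences.

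### 2.1. Density Ratio Function

The clean distributions $P^*$ and $Q^*$ on $\mathbb R^d$ are assumed to satisfy

$$
r^*(x)=\frac{dP^*}{dQ^*}(x)=C^*\exp(\theta^{*T}h(x)),\qquad \theta^*\in\Theta\subset\mathbb R^p. \tag{1}
$$

We observe independent i.i.d. samples of sizes $n_p$ and $n_q$ from

$$
P^\dagger=(1-\varepsilon_p)P^*+\varepsilon_p\delta_p,\qquad Q^\dagger=(1-\varepsilon_q)Q^*+\varepsilon_q\delta_q .
$$

The ratios $\varepsilon_p,\varepsilon_q\in[0,1)$ and the outlier distributions $\delta_p,\delta_q$ are unknown.

Let $D\ge1$ bound the VC dimension of the class $\mathcal H$ of sets $\{x:(\theta-\theta')^Th(x)>y\}$, where $\theta,\theta'\in\Theta$ and $y\in\mathbb R$. We can always take $D=p+1$. For $s$-sparse parameters we can take $D=Cs\log(ep/s)$.

### 2.2. Discrepancy Measure

For a prescribed weight $W>0$, the population objective of Weighted DRE is

$$
-P^\dagger[W\theta^Th]+P^\dagger[W]\log Q^\dagger[We^{\theta^Th}]. \tag{2}
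$$

Theorem 3.3 of Nagumo & Fujisawa (2024) states that contamination moves its minimizer by $O(\varepsilon_r\nu)$ when $\nu$ is sufficiently small. Their quantities satisfy

$$
\nu\ge\max\Big\{\delta_p[W],\ \sup_{\theta\in\Theta}\delta_q[We^{\theta^Th}]\Big\},\qquad
\varepsilon_r\ge\bar\varepsilon:=\max\Big\{\frac{\varepsilon_p}{1-\varepsilon_p},\frac{\varepsilon_q}{1-\varepsilon_q}\Big\}. \tag{3}
$$

We measure discrepancy on the logistic scale, using the classical relation between (1) and logistic regression (Qin, 1998). Fix a *pilot weight* $w:\mathbb R^d\to(0,1]$ that expresses any prior knowledge about the outliers. The default is $w\equiv1$.

For each $i\le\min\{n_p,n_q\}$, a fair coin selects either the $i$th reference point, with label 1, or the $i$th target point, with label 0. The selected point $x$ is kept with probability $w(x)$. Denote the kept pairs by $(X_i,Y_i)$, $i=1,\dots,n$, and condition on $n\ge1$.

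Let $o_i$ be the unobserved indicator that $X_i$ is an outlier. The triples $(X_i,Y_i,o_i)$ are i.i.d., and $X_i$ has law $M=M_{\rm in}+M_{\rm out}$, where

$$
dM_{\rm in}=\frac wZ\{(1-\varepsilon_p)dP^*+(1-\varepsilon_q)dQ^*\},\qquad
dM_{\rm out}=\frac wZ\{\varepsilon_p\,d\delta_p+\varepsilon_q\,d\delta_q\},
$$

and $Z=P^\dagger[w]+Q^\dagger[w]$.

Put $z=(1,h^T)^T$ and $\sigma(y)=1/(1+e^{-y})$. For $\beta\in B=\mathbb R\times\Theta$, let $\sigma_\beta=\sigma(\beta^Tz)$. Bayes' rule gives

$$
\Pr(Y_i=1\mid X_i,\ o_i=0)=\sigma_{\beta^*}(X_i),\qquad \beta^*=(\log(bC^*),\theta^*),\qquad b=\frac{1-\varepsilon_p}{1-\varepsilon_q}. \tag{4}
$$

We write $\sigma^*=\sigma_{\beta^*}$ and identify a function with its vector of values at $X_1,\dots,X_n$. Products of such vectors are taken coordinatewise, and $\langle f\rangle=n^{-1}\sum_if_i$.

## 3. Robust Density Ratio Estimation

If a weight $v$ removes the outliers, then so does $vv'$ for any other weight $v'$. We therefore compare two weighted fits on the data that both retain.

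### 3.1. Adaptive DRE

#### 3.1.1. Formulation

A *dictionary* is a countable collection of nonempty sets $\mathcal V_k\subset[0,1]^n$, together with numbers $L_k$ such that $\sum_ke^{-L_k}\le1$. It may depend on $X_1,\dots,X_n$, but may not use the labels. With $g\sim N(0,I_n)$, define

$$
\mathfrak g(\mathcal V)=\mathbb E_g\sup_{v\in\mathcal V}\langle gv\rangle,\qquad
\alpha_k=\sup_{v\in\mathcal V_k}\langle1-v\rangle,\qquad
\pi_k=4\Big\{\mathfrak g(\mathcal V_k)+\sqrt{\alpha_kL_k/n}\Big\}.
$$

A *candidate* is a triple $c=(\beta,v,k)$ with $\beta\in B$ and $v\in\mathcal V_k$. Let $\mathcal C$ be a set of candidates, which may depend on all the data. For $c$ and $c'=(\beta',v',k')$ in $\mathcal C$, define

$$
T(c,c')=\big\langle vv'(\sigma_\beta-Y)\operatorname{sgn}(\sigma_\beta-\sigma_{\beta'})\big\rangle,\qquad
S(c)=\pi_k+\sup_{c'\in\mathcal C}\{T(c,c')-\pi_{k'}\},
$$

where $\operatorname{sgn}0=0$. The score $S(c)$ is finite and nonnegative.

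Fix a retention level $\tau\in(0,1)$, with default $1/2$. Starting from $\omega_0\equiv1$, repeat the following for $j=1,2,\dots$:

1. Call $c=(\beta,v,k)\in\mathcal C$ eligible if $\langle v\omega_{j-1}\rangle>\tau$. Stop if no candidate is eligible.
2. Choose an eligible $\hat c_j=(\hat\beta_j,\hat v_j,\hat k_j)$ whose score is within $1/n$ of the infimum over eligible candidates.
3. Output the $\theta$-component $\hat\theta_j$ of $\hat\beta_j$, and set $\omega_j=\omega_{j-1}(1-\hat v_j)$.

Each step reduces $\langle\omega\rangle$ by more than $\tau$, so there are at most $\ell=\lceil1/\tau\rceil-1$ outputs. For $\tau\ge1/2$ there is at most one. Smaller values of $\tau$ give a short list, which is useful when outliers form the majority.

Adaptive DRE takes $\mathcal C$ to be the set of all candidates. Dictionaries and selections are taken to be measurable. The bounds below hold for every choice in step 2.

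#### 3.1.2. Doubly Strong Robustness

The only assumption beyond (1) concerns the clean distributions.

**Assumption 3.1.** There are $a,A>0$ and $\rho\in[0,1)$ such that

$$
R(|\log r^*|>A)+\sup_{\|u\|=1}R(|u^Tz|\le a)\le\rho
$$

for each of the two probability measures $R$ proportional to $w\,dP^*$ and $w\,dQ^*$.

The method does not use $a$, $A$ or $\rho$. The assumption holds for some $\rho<1$ if $h(X)$ does not lie in one affine hyperplane $Q^*$-almost surely. It holds for every $\rho>0$, with suitable $a$ and $A$, if each affine hyperplane has probability zero. We call the latter condition *general position*. Appendix A.3 verifies both claims.

**Example 3.2.** Three dictionaries are of particular interest.

(a) *Finitely many weights.* Take $N$ singletons $\{v_k\}$ with $L_k=\log N$. Then $\pi_k=4\sqrt{\langle1-v_k\rangle\log N/n}$. The weights may come from arbitrary outlier detectors run on the unlabeled points.

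(b) *Unknown center and scale.* Take the single family $\exp(-\|\Lambda x-x_0\|_4^4)$, with $\Lambda\in\mathbb R^{d\times d}$, $x_0\in\mathbb R^d$ and $L_1=0$. It contains the weights used by Nagumo & Fujisawa (2024). Subgraph membership is a quartic inequality in $d^2+d$ parameters, so the VC-subgraph dimension is $O(d^2)$ (Goldberg & Jerrum, 1995). Hence $\pi_1\le Cd/\sqrt n$. For quadratic features this is of the same order as $\sqrt{p/n}$.

(c) *Universal dictionary.* Enumerate the functions with rational values in $[0,1]$ that are constant on each of finitely many disjoint half-open dyadic cubes and constant outside their union. Use them as singletons, with $L_k=\log(k(k+1))$.

Define

$$
\mathrm{err}=\min_j\min\{1,\ a\|\hat\theta_j-\theta^*\|\},
$$

with $\mathrm{err}=1$ if there is no output. Also put

$$
\mu=\frac{e^{-A}\min\{b,1/b\}}8,\qquad
\kappa(m)=\max\Big\{m+\tau-1,\frac{m-\tau}{\ell}\Big\},\qquad
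K(m)=\frac1{\mu\{\kappa(m)-\rho\}}.
$$

A mass $m\in[0,1]$ is *admissible* if $m>\tau$ and $\kappa(m)>\rho$. For $\tau=1/2$, this means $m>1/2+\rho$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Let $t>0$ and $\zeta=C_0\sqrt{(D+t)/n}$, where $C_0$ is an absolute constant. With probability at least $1-4e^{-t}$, every $(\beta,v,k)\in\mathcal C$ with admissible $\langle v\rangle$ satisfies*

$$
\mathrm{err}\le4K(\langle v\rangle)\big\{\langle vo\rangle+\langle v|\sigma_\beta-\sigma^*|\rangle+\pi_k+\zeta\big\}. \tag{5}
$$

*In particular, on this event Adaptive DRE satisfies*

$$
\mathrm{err}\le4\inf_k\ \inf_{\substack{v\in\mathcal V_k\\ \langle v\rangle\text{ admissible}}}K(\langle v\rangle)\big\{\langle vo\rangle+\pi_k+\zeta\big\}. \tag{6}
$$

Appendix A.2 contains the proof. The term $\langle vo\rangle$ is the outlier mass that survives the weight. It involves no feature moments and no explicit factor of the dimension. Although it is unobservable, the method performs as if it had been minimized.

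**Corollary 3.4.** *Under Assumption 3.1, run Adaptive DRE with the universal dictionary. Let $n\to\infty$ with the distributions fixed.*

*(i) Almost surely,*

$$
\limsup_{n\to\infty}\mathrm{err}\le4\inf_vK(M[v])\,M_{\rm out}[v], \tag{7}
$$

*where the infimum is over all measurable $v:\mathbb R^d\to[0,1]$ with admissible $M[v]$.*

*(ii) If an open set $U$ has $M_{\rm out}(U)=0$ and admissible $M(U)$, then $\min_j\|\hat\theta_j-\theta^*\|=O_P(n^{-1/2})$.*

*(iii) Suppose that $w=\min\{1,W,We^{\theta_0^Th}\}$ for some $\theta_0\in\Theta$, that $\tau\ge1/2$, and that $\tau>\rho$. For any $\nu$ satisfying (3), the right side of (7) is at most*

$$
\frac{64e^A}{(\tau-\rho)\min\{P^*[w],Q^*[w]\}}\ \bar\varepsilon\,\nu .
$$

Part (iii) recovers the order $O(\varepsilon_r\nu)$, with a constant independent of the contamination. It uses only the choice $v\equiv1$ in (7). The infimum can be much smaller, and in part (ii) it is zero.

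The bound also recovers strong robustness in the original sense of Fujisawa & Eguchi (2008), where the outliers are measured by a power of the true density. Take $w\equiv1$ and $\tau=1/2$, and assume general position and $\varepsilon_p+\varepsilon_q<1$. Suppose that $P^*+Q^*$ has density $f$. For a small $y>0$ that does not depend on $\delta_p,\delta_q$, the weight $v=1\{f\ge y\}$ has $M_{\rm in}[v]>1/2$. Since $M_{\rm out}[v]\le y^{-\gamma}M_{\rm out}[f^\gamma]$, the right side of (7) is

$$
O\big(\varepsilon_p\delta_p[f^\gamma]+\varepsilon_q\delta_q[f^\gamma]\big)\qquad\text{for every }\gamma>0 .
$$

This requires no model for $f$.

### 3.2. Selected DRE

Adaptive DRE involves a nonconvex search, for which we claim no efficient algorithm. Theorem 3.3 allows a data-dependent $\mathcal C$, so the search can be restricted to one fit per weight.

#### 3.2.1. Formulation

Let $\Theta=\mathbb R^p$, and let the dictionary consist of $N$ singletons $\{v_k\}$. For each $k$, choose a minimizer $\beta_k$ of the convex function

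$$
\Phi_k(\beta)=\big\langle v_k\{\log(1+e^{\beta^Tz})-Y\beta^Tz\}\big\rangle,
$$

omitting $k$ if there is no minimizer. Selected DRE is the procedure of Section 3.1.1 with $\mathcal C=\{(\beta_k,v_k,k)\}$. After the $N$ convex fits, it uses $O(Nnp+N^2n)$ operations.

#### 3.2.2. Doubly Strong Robustness

Let $\Gamma_k=\|\langle v_k(Y-\sigma^*)z\rangle\|$.

**Theorem 3.5.** *Under Assumption 3.1, with probability at least $1-4e^{-t}$, Selected DRE satisfies*

$$
\mathrm{err}\le4K(m)\Big\{\langle v_ko\rangle+\frac{\sqrt{K(m)}}a\,\Gamma_k+\pi_k+\zeta\Big\} \tag{8}
$$

*for every $k$ such that $m=\langle v_k\rangle$ is admissible. If $v_k$ is a nonrandom function, then*

$$
\mathbb E\Gamma_k\le M_{\rm out}[v_k\|z\|]+\tfrac12\sqrt{M_{\rm in}[v_k^2\|z\|^2]/n}. \tag{9}
$$

*If $h$ is locally bounded, Corollary 3.4(ii) also holds for Selected DRE run on the first $n$ members of the universal dictionary.*

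Appendix A.4 contains the proof. The price of tractability is that the surviving outliers are now weighted by $\|z\|$.

### 3.3. Optimality

In this section $w\equiv1$, $n_p=n_q=n$ and $\Theta=\mathbb R^p$. Fix $h$, weights $v_1,\dots,v_N:\mathbb R^d\to[0,1]$, and numbers $0<\alpha\le1/4$ and $0\le\lambda\le1/4$. Let $\mathcal P$ be the set of configurations $(P^*,Q^*,\delta_p,\delta_q,\varepsilon_p,\varepsilon_q)$ such that:

- (1) holds and $\varepsilon_p,\varepsilon_q\le1/2$;
- Assumption 3.1 holds with $(a,A,\rho)=(10^{-5},14,1/8)$, values that we have not optimized;
- for some unknown $j$, $M[1-v_j]\le\alpha$ and $M_{\rm out}[v_j]\le\lambda$.

Thus one of the weights discards mass at most $\alpha$ and lets through outlier mass at most $\lambda$. Put

$$
\mathcal R=\min\bigg\{1,\ \lambda+\sqrt{\frac pn}+\min\Big\{\alpha,\sqrt{\frac{\alpha\log N}{n}}\Big\}\bigg\}.
$$

**Theorem 3.6.** *Adaptive DRE with $\tau=1/2$ and the weights $1,v_1,\dots,v_N$, as in Example 3.2(a), satisfies*

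$$
\sup_{\mathcal P}\mathbb E\min\{1,\|\hat\theta_1-\theta^*\|\}\le C\mathcal R .
$$

*Conversely, for every $p,N,\alpha$ there are $h$ and $v_1,\dots,v_N$ on $\mathbb R^{p+N}$ such that, for all $n$ and $\lambda$, every estimator has worst-case risk at least $\mathcal R/C$.*

Appendix B.1 contains the proof. With $N=1$ the weight is known, and the contamination cost is $\lambda$. For very large $N$ it becomes $\lambda+\alpha$, the bound on the total outlier mass. Between these extremes, finding the weight costs $\sqrt{\alpha\log N/n}$.

By (8) and (9), Selected DRE also attains the order $\mathcal R$ in probability when $\lambda=0$, $\log N\le\alpha n$ and $M_{\rm in}[\|z\|^2]=O(p)$.

We next consider the retained mass. In general position, Corollary 3.4(ii) with $\tau=1/(\ell+1)$ gives a $\sqrt n$-consistent list of at most $\ell$ values whenever $M(U)>1/(\ell+1)$. Consistency fails at equality, even under arbitrarily light contamination.

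**Theorem 3.7.** *Let $\ell\ge1$ and $\varepsilon\in(0,1)$. There are $\ell+1$ configurations in general position, each with $\varepsilon_p=\varepsilon_q\le\varepsilon$ and an open set $U$ satisfying $M_{\rm out}(U)=0$ and $M(U)=1/(\ell+1)$, such that the following holds. For every $n$ and every procedure returning at most $\ell$ values, one of these configurations has*

$$
\Pr\Big(\min_j|\hat\theta_j-\theta^*|\ge\frac{\varepsilon}{4\ell}\Big)\ge\frac1{\ell+1}.
$$

Appendix B.2 contains the proof. The case $\ell=1$ shows that one half is the exact threshold for a single estimate.

### 3.4. Related Works

The closest results are those of Nagumo & Fujisawa (2024; 2025), which both prescribe the weight. The first paper also treats $\gamma$-DRE, with a bound of the same form. The second proves sparse consistency under incoherence and boundedness conditions, and needs $s^{3/2}\max\{\varepsilon_p,\varepsilon_q\}\nu$ to be small for its version of $\nu$. Theorem 3.3 bounds the Euclidean error without these conditions, but does not address support recovery. Song et al. (2026) avoid a prescribed weight through a Hellinger criterion and analyze its local sensitivity to target contamination. General robust methods for logistic regression, such as that of Baraud & Chen (2020), have risk bounds with a contamination term that persists as $n$ grows. We know of no earlier oracle inequality over weights for doubly contaminated DRE.

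Like the 2025 paper, we assume (1). The 2024 theorem also allows misspecification, with a target that depends on $W$. In that generality $(P^\dagger,Q^\dagger)$ is itself a legitimate clean pair, so a method consistent on all clean pairs cannot remove the bias.

Several ingredients are borrowed. The sign tests come from minimum distance estimation (Yatracos, 1985; Devroye & Lugosi, 2001). The penalized pairwise comparison follows Goldenshluger & Lepski (2011), with products of weights in place of convolutions of kernels. The intersection of two majorities underlies least median of squares (Rousseeuw, 1984). Its combination with anti-concentration underlies list-decodable regression (Karmalkar et al., 2019). The lower bounds use standard testing methods (Tsybakov, 2009) and the indistinguishability argument for contamination in Chen et al. (2018).

Conditional regression and subgroup identification also search for a region on which a model fits (Juba, 2016; Calderon et al., 2018; Izzo et al., 2023). They look for small regression residuals. Here the labels remain noisy on clean regions, so we test residuals against competing weights.

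## 4. Analytical Example

Consider the difference between two precision matrices, as in Section 4.1 of Nagumo & Fujisawa (2024). The clean distributions are centered nondegenerate Gaussians on $\mathbb R^2$, and $h(x)=(x_1^2,x_1x_2,x_2^2)^T$. A nonzero polynomial vanishes on a Lebesgue null set, so general position holds. Let $W(x)=\exp(-\|x\|_4^4/50)$, and let $\theta^*$ be interior to $\Theta$. We use $w\equiv1$, $\tau=1/2$ and the universal dictionary.

### 4.1. Singular Outliers

Let $\varepsilon_p>0=\varepsilon_q$, and let $\delta_p$ be a point mass at $x_o$. The gradient of (2) at $\theta^*$ is

$$
-\varepsilon_pW(x_o)\big\{h(x_o)-P^*[Wh]/P^*[W]\big\}. \tag{10}
$$

Weighted DRE is therefore biased unless $h(x_o)$ equals one particular vector.

Both proposed methods are $\sqrt n$-consistent for every $x_o$. More generally, suppose that both outlier distributions are supported on a closed Lebesgue null set, as when a sensor channel is stuck at a fixed value. Its complement $U$ has $M(U)=1-(\varepsilon_p+\varepsilon_q)/2$. Hence $\sqrt n$-consistency holds whenever $\varepsilon_p+\varepsilon_q<1$. For arbitrary $\varepsilon_p,\varepsilon_q<1$, it holds for the list obtained with $\tau<M(U)$.

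### 4.2. Overlapping Outliers

Again let $\varepsilon_p>0=\varepsilon_q$, and take $\delta_p=N(x_o,\varsigma^2I_2)$, where $x_o$ makes (10) nonzero. As $\varsigma\to0$, the gradient of (2) converges locally uniformly to that of the point mass case. The bias of Weighted DRE thus stays bounded away from zero.

Choose $R_0>0$ with $M_{\rm in}(\|x-x_o\|>R_0)>1/2$, and use the indicator of this set in (7). The asymptotic error of Adaptive DRE is then $O(e^{-R_0^2/(2\varsigma^2)})$.

## 5. Conclusions

Under a correctly specified ratio model, doubly strong robustness does not require the weight to be known. Adaptive DRE competes with every weight that retains enough data. For finite dictionaries its worst-case rate is minimax, and in general position its retention threshold is sharp. Selected DRE gives a similar guarantee through convex optimization. We leave open whether the full bound (6) can be attained efficiently for exponentially large dictionaries.

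## A. Proof of Doubly Strong Robustness

### A.1. Auxiliary Lemmas

We use three standard facts.

**(F1)** For a class of $[0,1]$-valued functions with VC-subgraph dimension at most $V\ge1$, the width $\mathfrak g$ on any $n$ points is at most $C\sqrt{V/n}$. The same bound holds for the expected uniform deviation of i.i.d. empirical means. This follows from the entropy integral and Theorem 2.6.7 of van der Vaart & Wellner (1996).

**(F2)** A convex $L$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $L\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Theorem 6.10).

**(F3)** If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger (the Sudakov–Fernique inequality).

We take $C_0\ge1$ large enough for both lemmas below. In particular, $1/n\le\zeta$. Put

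$$
\xi=(1-o)(Y-\sigma^*),\qquad \mathcal S=\{\operatorname{sgn}(\sigma_\beta-\sigma_{\beta'}):\beta,\beta'\in B\}.
$$

**Lemma A.1.** *With probability at least $1-3e^{-t}$, for all $k,k'$, $v\in\mathcal V_k$, $v'\in\mathcal V_{k'}$ and $s\in\mathcal S$,*

$$
|\langle\xi vv's\rangle|\le\pi_k+\pi_{k'}+\zeta .
$$

*Proof.* Condition on all $(X_i,o_i)$. The dictionary is then fixed, the labels are independent, and $\mathbb E\xi_i=0$ by (4). For $F\subset[-1,1]^n$, let $\Xi(F)=\sup_{f\in F}\langle\xi f\rangle$.

Let $\xi'$ be an independent copy of $\xi$, and let $e$ be a vector of independent random signs. Since $|\xi_i-\xi_i'|\le1$, symmetrization, contraction and Jensen's inequality give

$$
\mathbb E\Xi(F)\le\mathbb E\sup_f\langle e|\xi-\xi'|f\rangle\le\mathbb E\sup_f\langle ef\rangle\le\sqrt{\pi/2}\,\mathfrak g(F).
$$

As a function of $Y$, $\Xi(F)$ is convex with Lipschitz constant at most $\sup_f\sqrt{\langle f^2\rangle/n}$. By (F2), with probability at least $1-e^{-x}$,

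$$
\Xi(F)\le\sqrt{\pi/2}\,\mathfrak g(F)+\sqrt{2x\sup_f\langle f^2\rangle/n}. \tag{11}
$$

Vectors in $[-1,1]^n$ satisfy $\|\prod_{j=1}^Jf_j-\prod_{j=1}^Jf_j'\|^2\le J\sum_j\|f_j-f_j'\|^2$. Apply (F3) with the comparison process $\sqrt J\sum_j\langle g^{(j)}f_j\rangle$, where the $g^{(j)}$ are independent standard Gaussian vectors. This gives

$$
\mathfrak g(F_1\cdots F_J)\le\sqrt J\sum_j\mathfrak g(F_j). \tag{12}
$$

Each element of $\mathcal S$ is a difference of two indicators of sets in $\mathcal H$. Hence $\mathfrak g(\mathcal S)\le C\sqrt{D/n}$ by (F1).

Let $\mathcal U_k=1-\mathcal V_k$, which has the same width as $\mathcal V_k$. We have $\mathcal S=-\mathcal S$ and

$$
vv'=1-(1-v)-(1-v')+(1-v)(1-v').
$$

Therefore

$$
|\langle\xi vv's\rangle|\le\Xi(\mathcal S)+\Xi(\mathcal U_k\mathcal S)+\Xi(\mathcal U_{k'}\mathcal S)+\Xi(\mathcal U_k\mathcal U_{k'}\mathcal S).
$$

On these four sets, $\langle f^2\rangle$ is at most $1$, $\alpha_k$, $\alpha_{k'}$ and $\min\{\alpha_k,\alpha_{k'}\}$, respectively.

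Apply (11) to $\mathcal S$ with $x=t$, to each $\mathcal U_k\mathcal S$ with $x=t+L_k$, and to each $\mathcal U_k\mathcal U_{k'}\mathcal S$ with $x=t+L_k+L_{k'}$. The total failure probability is at most $3e^{-t}$. Now sum the four bounds, using (12) and

$$
\sqrt{\min\{\alpha_k,\alpha_{k'}\}(t+L_k+L_{k'})}\le\sqrt t+\sqrt{\alpha_kL_k}+\sqrt{\alpha_{k'}L_{k'}} .
$$

The coefficient of $\mathfrak g(\mathcal V_k)$ is $\sqrt{\pi/2}(\sqrt2+\sqrt3)<4$, and that of $\sqrt{\alpha_kL_k/n}$ is $2\sqrt2<4$. The same holds for $k'$. The remaining terms are at most $7\mathfrak g(\mathcal S)+6\sqrt{t/n}\le\zeta$. ∎

**Lemma A.2.** *For $\beta\in B$ with $\Delta=\beta-\beta^*\ne0$, let*

$$
I_\beta=\{i:\ o_i=0,\ |\log r^*(X_i)|\le A,\ |\Delta^Tz(X_i)|>a\|\Delta\|\}.
$$

*Then $|\sigma_\beta-\sigma^*|\ge\mu\min\{1,a\|\Delta\|\}$ on $I_\beta$. With probability at least $1-e^{-t}$, for every such $\beta$, at most $n(\rho+\zeta)$ inliers lie outside $I_\beta$.*

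*Proof.* Since $\sigma'(0)=1/4$ and $|(\log\sigma')'|\le1$, we have $\sigma'(y+x)\ge e^{-|y|-|x|}/4$. Integration gives

$$
|\sigma(y+x)-\sigma(y)|\ge\tfrac14e^{-|y|}(1-e^{-|x|})\ge\tfrac18e^{-|y|}\min\{1,|x|\}.
$$

Taking $y=\log b+\log r^*$ and $x=\Delta^Tz$ proves the first claim.

The number of inliers outside $I_\beta$ is at most $n\langle f_\Delta\rangle$, where

$$
f_\Delta=(1-o)\big(1\{|\log r^*|>A\}+1-1\{\Delta^Tz>a\|\Delta\|\}-1\{-\Delta^Tz>a\|\Delta\|\}\big).
$$

The measure $M_{\rm in}$ is a combination of the two measures in Assumption 3.1, with nonnegative coefficients summing to at most one. Thus $\mathbb Ef_\Delta\le\rho$.

The last two sets in the definition of $f_\Delta$ belong to $\mathcal H$, and intersection with $\{o=0\}$ does not increase VC dimension. By (F1), $\mathbb E\sup_\Delta|\langle f_\Delta\rangle-\mathbb Ef_\Delta|\le C\sqrt{D/n}$. Since $0\le f_\Delta\le2$, the bounded differences inequality shows that this supremum exceeds its mean by more than $\sqrt{2t/n}$ with probability at most $e^{-t}$. ∎

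### A.2. Proof of Theorem 3.3

Work on the events of both lemmas. They do not depend on $\mathcal C$. Fix $c=(\beta,v,k)\in\mathcal C$ with admissible $m=\langle v\rangle$, and put

$$
E=\langle vo\rangle+\langle v|\sigma_\beta-\sigma^*|\rangle .
$$

*Step 1: the score of $c$.* We have $\sigma_\beta-Y=(\sigma_\beta-\sigma^*)+o(\sigma^*-Y)-\xi$. Lemma A.1 therefore gives

$$
T(c,c')\le E+\pi_k+\pi_{k'}+\zeta\qquad\text{for all }c'\in\mathcal C. \tag{13}
$$

Hence $S(c)\le E+2\pi_k+\zeta$.

*Step 2: an output that overlaps $v$.* The candidate $c$ is eligible at the first step. Let $J\le\ell$ be the last step at which it is eligible. Since $\omega_j$ decreases, $c$ is eligible at every step $j\le J$, so $S(\hat c_j)\le S(c)+1/n$ for these $j$.

We have $\langle v\omega_J\rangle\le\tau$ and $1-\omega_J\le\sum_{j\le J}\hat v_j$. Thus $\sum_{j\le J}\langle v\hat v_j\rangle\ge m-\tau$. Also $\langle v\hat v_1\rangle\ge\langle v+\hat v_1-1\rangle\ge m+\tau-1$. Some selected candidate $\hat c=(\hat\beta,\hat v,\hat k)$ therefore satisfies

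$$
\langle v\hat v\rangle\ge\kappa(m),\qquad S(\hat c)\le E+2\pi_k+2\zeta .
$$

*Step 3: agreement on the overlap.* By the definition of $S$,

$$
T(\hat c,c)\le S(\hat c)-\pi_{\hat k}+\pi_k\le E+3\pi_k-\pi_{\hat k}+2\zeta .
$$

Add (13) with $c'=\hat c$. The labels cancel on the left and $\pi_{\hat k}$ cancels on the right:

$$
\langle v\hat v|\sigma_{\hat\beta}-\sigma_\beta|\rangle=T(\hat c,c)+T(c,\hat c)\le2E+4\pi_k+3\zeta .
$$

The triangle inequality then gives

$$
\langle v\hat v|\sigma_{\hat\beta}-\sigma^*|\rangle\le3E+4\pi_k+3\zeta. \tag{14}
$$

*Step 4: the parameter error.* We may assume $\hat\beta\ne\beta^*$. Put $y=\min\{1,a\|\hat\beta-\beta^*\|\}$, so that $\mathrm{err}\le y$. By Lemma A.2, the left side of (14) is at least

$$
\mu y\,\langle v\hat v1_{I_{\hat\beta}}\rangle\ge\mu y\{\kappa(m)-\langle vo\rangle-\rho-\zeta\}.
$$

Since $\mu y\le1$ and $\langle vo\rangle\le E$, we obtain $y/K(m)\le4(E+\pi_k+\zeta)$. This is (5). Taking $\beta=\beta^*$ gives (6). ∎

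### A.3. Proof of Corollary 3.4

(i) Apply Theorem 3.3 with $t=2\log n$. By the Borel–Cantelli lemma, (6) holds for all large $n$ almost surely. For each fixed member $v_k$ of the dictionary, $\pi_k\to0$, $\langle v_k\rangle\to M[v_k]$ and $\langle v_ko\rangle\to M_{\rm out}[v_k]$ almost surely. The admissible masses form a relatively open subset of $[0,1]$ on which $K$ is continuous. This proves (7) with the infimum restricted to the dictionary.

Every measurable $v:\mathbb R^d\to[0,1]$ is an $L^1(M)$ limit of continuous, compactly supported $[0,1]$-valued functions. Each such function is a uniform limit of dictionary members. Since $M_{\rm out}\le M$, the two infima agree.

(ii) The set $U$ is a countable disjoint union of half-open dyadic cubes, so some finite subunion has admissible mass. Its indicator is a fixed member $v_k$, with $\langle v_ko\rangle=0$ almost surely and $\pi_k=O(n^{-1/2})$. Its empirical mass converges to $M[v_k]$. The claim follows from (6) with $t$ fixed and arbitrarily large.

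(iii) Take $v\equiv1$, which is admissible because $\kappa(1)=\tau>\rho$. The choice of $w$ and (3) give $M_{\rm out}[1]\le(\varepsilon_p+\varepsilon_q)\nu/Z$. Moreover,

$$
Z\ge\max\{1-\varepsilon_p,1-\varepsilon_q\}\min\{P^*[w],Q^*[w]\},\qquad
K(1)=\frac{8e^A}{\tau-\rho}\cdot\frac{\max\{1-\varepsilon_p,1-\varepsilon_q\}}{\min\{1-\varepsilon_p,1-\varepsilon_q\}}.
$$

The claim follows from $(\varepsilon_p+\varepsilon_q)/\min\{1-\varepsilon_p,1-\varepsilon_q\}\le2\bar\varepsilon$. ∎

It remains to verify the claims made after Assumption 3.1. Both measures $R$ are equivalent to $Q^*$. Let $a_j\downarrow0$, and choose unit vectors $u_j$ that attain $\sup_uR(|u^Tz|\le a_j)$ up to $1/j$. Along a subsequence, $u_j\to u$. The reverse Fatou lemma bounds the limit of these decreasing suprema by $R(u^Tz=0)$. This is less than one under the first condition and zero in general position. Finally, $R(|\log r^*|>A)\to0$ as $A\to\infty$.

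### A.4. Proof of Theorem 3.5

Work on the events of Lemmas A.1 and A.2, and write $v=v_k$, $\Gamma=\Gamma_k$ and $K=K(m)$. Since $\kappa(m)\le m$, we have $\mu(m-\rho)\ge1/K$ and $K\ge1$. If $\langle vo\rangle+\zeta>(m-\rho)/2$ or $\Gamma\ge a/(2K)$, the right side of (8) is at least one. We therefore assume that neither holds.

For $\Delta=\beta-\beta^*\ne0$, let $H(\beta)=\langle v(\sigma_\beta-\sigma^*)\Delta^Tz\rangle$. Each summand is nonnegative. Lemma A.2 gives $\langle v1_{I_\beta}\rangle\ge(m-\rho)/2$, and hence

$$
H(\beta)\ge\frac{a\|\Delta\|}{2K}\min\{1,a\|\Delta\|\}.
$$

Also $\Delta^T\nabla\Phi_k(\beta)\ge H(\beta)-\Gamma\|\Delta\|$, which is positive when $\|\Delta\|\ge1/a$. So $\Phi_k$ has a minimizer, and every minimizer has $\|\Delta\|<1/a$.

At $\beta_k$ the gradient vanishes. Thus $H(\beta_k)\le\Gamma\|\Delta\|$, and consequently $\|\Delta\|\le2K\Gamma/a^2$. Since $\sigma$ is $1/4$-Lipschitz and $\langle v\rangle\le1$,

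$$
\langle v|\sigma_{\beta_k}-\sigma^*|\rangle^2\le\langle v(\sigma_{\beta_k}-\sigma^*)^2\rangle\le\frac{H(\beta_k)}4\le\frac{K\Gamma^2}{2a^2}.
$$

The resulting bound is trivial if $\beta_k=\beta^*$. Substituting it into (5) proves (8).

For (9), use $\Gamma\le\langle vo\|z\|\rangle+\|\langle v\xi z\rangle\|$. The vectors $v_i\xi_iz(X_i)$ are i.i.d. and centered, with second moment at most $M_{\rm in}[v^2\|z\|^2]/4$.

For the last claim, take the fixed weight from the proof of Corollary 3.4(ii). It belongs to the dictionary for all large $n$ and has bounded support. Hence (9) gives $\Gamma_k=O_P(n^{-1/2})$, and (8) completes the proof. ∎

## B. Proof of Optimality

### B.1. Proof of Theorem 3.6

**Upper bound.** Here $b\in[1/2,2]$, so $\mu$ is bounded below by an absolute constant. Let $j$ be the index in the definition of $\mathcal P$. By Hoeffding's inequality, $\langle v_j\rangle\ge11/16$ except with probability $e^{-n/128}$. On that event, $\kappa(\langle v_j\rangle)-\rho\ge1/16$.

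Integrate (6) over $t$, and apply Jensen's inequality to $\pi_j$. This gives

$$
\mathbb E\,\mathrm{err}\le C\big\{\lambda+\sqrt{\alpha\log(N+1)/n}+\sqrt{p/n}\big\}.
$$

The constant weight has zero penalty, and $M_{\rm out}[1]\le\lambda+\alpha$. Using it in (6) gives $\mathbb E\,\mathrm{err}\le C\{\lambda+\alpha+\sqrt{p/n}\}$. The claim follows because $\log(N+1)\le1+\log N$ and the loss is at most $\min\{1,\mathrm{err}/a\}$.

**Lower bound.** Write $x=(s,y)$, and let $G$ be uniform on $[-1,1]^p\times[0,1]^N$. Take

$$
h(x)=s,\qquad E_j=\{y_j\le\alpha\},\qquad v_j=1-1_{E_j}.
$$

Let $r_\theta=\exp(\theta^Ts-\psi(\theta))$, where $\psi(\theta)=\sum_i\log(\sinh\theta_i/\theta_i)\in[0,\|\theta\|^2/6]$. Then $G[r_\theta]=1$. In every configuration below, $r^*=r_\theta$ with $\|\theta\|\le1$, and the $s$-marginals of $Q^*$ and $P^*$ are those of $G$ and $r_\theta G$.

*Verification of Assumption 3.1.* Since $G[r_\theta^2]\le e^{2/3}<2$, an event of $G$-probability at most $1/512$ has probability at most $1/16$ under $r_\theta G$. It therefore suffices to bound the $G$-probability of each event in the assumption by $1/512$.

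Chebyshev's inequality gives $G(|\log r_\theta|>14)\le1/\{3(14-1/6)^2\}<1/512$.

Let $u=(u_0,u')$ be a unit vector. The density of $u'^Ts$ is log-concave, so it is at most the reciprocal $\sqrt3/\|u'\|$ of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). If $\|u'\|\ge1/32$, then $G(|u^Tz|\le a)\le64\sqrt3\,a<1/512$. Otherwise $|u_0|\ge0.99$, so $|u^Tz|\le a$ forces $|u'^Ts|\ge0.98$. Since $u'^Ts$ then has variance below $1/3072$, Chebyshev's inequality gives the same bound.

We use two further observations. First, for $0\le\vartheta\le1/2$,

$$
|r_{\vartheta e_1}-1|\le2\vartheta, \tag{15}
$$

where $e_1$ is the first coordinate vector. Second, suppose that two parameters at distance $\vartheta\le1$ have data laws, or mixtures of data laws, within total variation $1/2$. Since the loss is a metric, Le Cam's inequality bounds the minimax risk below by $\vartheta/4$.

*The term $\lambda$.* The pair $P^\dagger=Q^\dagger=G$ arises from the uncontaminated configuration with $\theta^*=0$. It also arises from

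$$
Q^*=G,\quad \varepsilon_q=0,\quad P^*=r_{\lambda e_1/2}G,\quad \varepsilon_p=\lambda,
$$

because $(1-\lambda)r_{\lambda e_1/2}\le1$ by (15). Both configurations belong to $\mathcal P$. The risk is thus at least $\lambda/8$.

*The cost of finding the weight.* Put $\vartheta=\frac14\min\{\alpha,\sqrt{\alpha\log N/n}\}$ and $r=r_{\vartheta e_1}$. For each $j$, define

$$
u_j=1-\frac{1_{E_j}}\alpha,\qquad f_j=1+(r-1)u_j,\qquad \phi_j=1-\frac{1_{E_j}}2 .
$$

Take $P^\dagger=f_jG$, $Q^\dagger=G$ and $\varepsilon_p=\varepsilon_q=\alpha/2$, with inlier parts

$$
(1-\varepsilon_p)P^*=r\phi_jG,\qquad (1-\varepsilon_q)Q^*=\phi_jG .
$$

Independence of $s$ and $y$ gives $G[f_j]=1$, $G[r\phi_j]=G[\phi_j]=1-\alpha/2$ and $P^\dagger(E_j)=\alpha$. Outside $E_j$, we have $f_j=r\phi_j$ and $\phi_j=1$. On $E_j$, (15) gives $|r-1|\le\alpha/2$, so $f_j\ge(1+\alpha)/2\ge r/2$. Both outlier parts are therefore nonnegative and supported on $E_j$. This configuration belongs to $\mathcal P$ and has $\theta^*=\vartheta e_1$.

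The $u_j$ are independent and centered under $G$. Hence $G[f_jf_k]=1$ for $j\ne k$, and $G[f_j^2]\le1+4\vartheta^2/\alpha$. Compare the uniform mixture of these $N$ data laws with the law under $P^\dagger=Q^\dagger=G$. The target sample has the same law in all cases, so

$$
\chi^2=\frac1{N^2}\sum_{j,k}G[f_jf_k]^n-1\le\frac{e^{4n\vartheta^2/\alpha}-1}N\le1 .
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$. The risk is thus at least $\vartheta/4$.

*The sampling term.* Take no contamination, $Q^*=G$, and $P^*=r_\theta G$ with $\theta\in\{-\vartheta,\vartheta\}^p$, where $\vartheta=\frac12\min\{p^{-1/2},n^{-1/2}\}$. The second derivative of $\psi$ in each coordinate is at most one. Neighboring vertices therefore have data laws with Kullback–Leibler divergence at most $2n\vartheta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

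By Assouad's lemma, the number $N_{\rm e}$ of sign errors of any estimator has expectation at least $p/4$ at some vertex. The loss is at least $\vartheta\sqrt{N_{\rm e}}\ge\vartheta N_{\rm e}/\sqrt p$. The risk is thus at least $\frac18\min\{1,\sqrt{p/n}\}$.

The largest of the three lower bounds is at least $\mathcal R/C$. ∎

### B.2. Proof of Theorem 3.7

Use $G$, $h$ and $r_\theta$ from Appendix B.1 with $p=N=1$. Divide $[-1,1]\times[0,1]$ along the $y$-coordinate into strips $F_0,\dots,F_\ell$ of equal area. Put $\theta_j=j\varepsilon/(2\ell)$ and

$$
Q^\dagger=G,\qquad P^\dagger=\sum_{j=0}^\ell1_{F_j}r_{\theta_j}G .
$$

Since $|s|\le1$ and $|\psi'|\le1$, we have $r_{\theta_k}\ge e^{-\varepsilon}r_{\theta_j}$ for all $j,k$.

For each $j$, let $\phi_j=1_{F_j}+e^{-\varepsilon}1_{F_j^c}$, and take $r_{\theta_j}\phi_jG$ and $\phi_jG$ as the inlier parts of $P^\dagger$ and $Q^\dagger$. The remaining parts are nonnegative, vanish on $F_j$, and each have mass $(1-e^{-\varepsilon})\ell/(\ell+1)\le\varepsilon$. This configuration is in general position and has $\theta^*=\theta_j$. The interior $U$ of $F_j$ satisfies $M_{\rm out}(U)=0$ and $M(U)=1/(\ell+1)$.

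All $\ell+1$ configurations generate the same data law. One output can lie at distance less than $\varepsilon/(4\ell)$ from at most one $\theta_j$. Every list of at most $\ell$ values therefore misses some $\theta_j$ by at least that distance. Averaging over $j$ proves the theorem. ∎
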